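\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbf{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cA}{\mathcal{A}}

\title{A piecewise affine dual with no gap for quadratic programming\\ and its applications}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zamani proved strong duality for quadratic programs over polytopes, with affine functions as multipliers. His dual is semi-infinite, and its semidefinite restriction to nonnegative multipliers has a gap. We first show that the gap vanishes when the multipliers may change from cell to cell of an explicit subdivision. The subdivisions form one sequence, which depends only on the feasible set, and for every real objective the resulting semidefinite dual is exact at a finite level. For $n$ variables, $m$ constraints and integer data bounded by $H$, it is enough to use $(mn^{O(1)}\log 2H)^n$ cells. For fixed $n\ge 4$, every subdivision of a simplex that is exact for all such objectives has $\Omega((\log H)^{n-3})$ cells. No subdivision is needed precisely when the polytope has at most four facets. We then derive a spatial branch and bound algorithm that terminates with zero tolerance on every instance, concave or indefinite.

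\medskip\noindent
\textbf{Keywords} Non-convex quadratic programming $\cdot$ Strong duality $\cdot$ Affine multipliers $\cdot$ Semidefinite relaxation $\cdot$ Copositivity $\cdot$ Branch and bound
\end{abstract}

\section{Introduction}

This paper is concerned with the quadratic program
\begin{equation}\tag{QP}\label{QP}
\begin{array}{ll}
\min & f(x)=x^TQx+2c^Tx\\
\text{s.t.} & Ax\le b,
\end{array}
\end{equation}
in which $Q$ is an arbitrary symmetric matrix of order $n$ and $A$ has $m$ rows. The feasible set $X$ is a polytope with nonempty interior; a polytope of lower dimension can be treated in its affine hull. The optimal value is denoted by $q^\star$.

Zamani \cite{Zam} replaced the scalar Lagrange multipliers of \eqref{QP} with affine functions $\alpha_i$. His strong duality theorem \cite[Theorem 1]{Zam} states that $q^\star$ is the optimal value of
\begin{equation}\label{Z}
\begin{array}{ll}
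\max & \ell\\
\text{s.t.} & f(x)-\ell+\sum_{i=1}^m\alpha_i(x)(A_ix-b_i)\ge 0,\quad x\in\R^n,\\[2pt]
& \sum_{i=1}^m\alpha_i(x)(A_ix-b_i)\le 0,\quad x\in X.
\end{array}
\end{equation}
The last constraint is as hard as \eqref{QP} itself: for the multipliers built in his proof, it reads $f\ge q^\star$ on $X$. He therefore required each $\alpha_i$ to be nonnegative on $X$. This gives a semidefinite program, whose value we call $L(X)$, but strong duality is lost. He used this bound in a branch and cut method for concave objectives, and proved termination for every positive tolerance.

The bound $L(X)$ is dual to the Shor relaxation with the first-level constraints of the reformulation-linearization technique (RLT). It is exact on simplices of dimension at most three and on the square, so a triangulation gives an exact formulation for $n\le3$ \cite{AB,Dia}. The box-constrained instances on which it is exact are described in \cite{QY}. On the other hand, the cone of copositive matrices of order five is not semidefinite representable \cite{BKT}. Thus, already on the four-dimensional simplex, no single semidefinite dual that is linear in the objective can serve all objectives.

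One way to reduce the gap is to raise the degree of the multipliers. On the simplex this leads to Parrilo's hierarchy. It certifies every copositive matrix of order five \cite{SV} and the matrices of the stable set problem \cite{SV,BV}. From order six on, however, some copositive matrices lie in none of its levels \cite{LV}.

Another way is to keep the degree and subdivide the feasible set. The simplicial partition methods of Bundfuss and D\"ur \cite{BD} and of Sponsel, Bundfuss and D\"ur \cite{SBD} are guaranteed to certify strictly copositive matrices. Ahmadi, Dash, Hua and Stellato \cite{ADHS} recently constructed fixed families of disjunctions that give low-degree certificates for all positive definite forms. These are the works closest to ours. Their strict positivity hypothesis yields convergence of the bounds, but it does not cover $f-q^\star$, which always has a zero. Near a single KKT point, Qu, Sun and Xu \cite{QSX} obtain exact certificates under nondegeneracy and second-order conditions.

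Finite methods for \eqref{QP} are also known. Burer and Vandenbussche \cite{BVa} branch on the KKT conditions, and Dickinson \cite{Dic} gives a finite certificate for every copositive matrix. These certificates are adapted to the given objective, and do not form a convex dual that is linear in $(Q,c)$. Finite spatial branching is available for separable concave objectives \cite{SS}.

Our main result, Theorem \ref{main} in Section 2, restores strong duality while keeping the multipliers affine and nonnegative. We subdivide $X$ in a way that ignores the objective, and show that the bound of \cite{Zam} on the cells reaches $q^\star$ after finitely many refinements. No assumption is made on the minimizers. For integer data and fixed $n$, the resulting exact dual has size polynomial in the encoding length. Section 3 shows when a subdivision is needed, that shrinking the cells is not enough, and that our number of cells has the right order apart from an additive $3$ in the exponent. Section 4 contains the branch and bound algorithm.

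\subsection{Notation}

We put $d=n+1$. The vector of ones is $e$, the unit vectors are $e_i$, and $B\bullet Z=\operatorname{trace}(BZ^T)$. The submatrix of $B$ with rows $I$ and columns $J$ is $B_{IJ}$. A symmetric matrix $B$ is copositive if $x^TBx\ge0$ for all $x\ge0$.

Let $P[x]$ be the cone of polynomials of degree at most two that are nonnegative everywhere. For a polytope $\Delta$, let $\cA_+(\Delta)$ be the cone of affine functions that are nonnegative on $\Delta$, and define
\[
\cS(\Delta)=\Big\{\sigma+\sum_k\alpha_k\beta_k:\ \sigma\in P[x],\ \alpha_k,\beta_k\in\cA_+(\Delta)\Big\},
\qquad
L(\Delta)=\sup\{\ell: f-\ell\in\cS(\Delta)\},
\]
where the sums are finite. Clearly $L(\Delta)\le\min_\Delta f$. For a convex cone $K$, the set $\cS(K)$ is defined in the same way with quadratic forms and linear forms. If $\Delta$ has nonempty interior, Farkas' lemma shows that $\cA_+(\Delta)$ is generated by the slacks of the constraints of $\Delta$. So $L(\Delta)$ is the bound of \cite{Zam}.

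A rational array has \emph{height at most $h$} if it is an integer array with entries in $[-2^h,2^h]$, divided by one positive integer not exceeding $2^h$. We always take $h\ge\log_2(2d)$. All constants in $O(\cdot)$ are absolute.

\section{A piecewise affine dual for quadratic programs}

We begin with the subdivision. Choose a vertex of $X$, subdivide recursively the facets that miss it, and join the pieces to the chosen vertex. Every face has at most $m$ facets. Hence this gives a family $\mathcal T$ of at most $m^n$ simplices that cover $X$ and whose vertices are vertices of $X$. Put
\[
\rho=\Big(1+\frac1{4d^2}\Big)^{-1},\qquad \theta=\frac1{2d},
\]
so that $\rho^{-n}\le\exp(1/(4d))\le1+\theta$. For an integer $N\ge0$, split $[0,1]$ into the $N+1$ intervals
\begin{equation}\label{int}
[0,\rho^N],\quad[\rho^N,\rho^{N-1}],\quad\dots,\quad[\rho,1].
\end{equation}

A \emph{cell of level $N$} is specified by a simplex $T\in\mathcal T$, an ordering $v_1,\dots,v_d$ of its vertices, and intervals $[l_i,r_i]$, $i=1,\dots,n$, from \eqref{int}. If $\lambda_1,\dots,\lambda_d$ are the corresponding barycentric coordinates, the cell is
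\begin{equation}\label{cell}
\Delta=\{x:\ l_i\lambda_i(x)\le\lambda_{i+1}(x)\le r_i\lambda_i(x),\ i=1,\dots,n\}.
\end{equation}
Since $l_i<r_i$, these $2n$ inequalities imply $\lambda(x)\ge0$. So $\Delta$ is a polytope in $T$, and it has nonempty interior. Let $\cC_N$ be the family of cells of level $N$. Sorting the barycentric coordinates of a point shows that $\cC_N$ covers $X$. Moreover, $\cC_{N+1}$ refines $\cC_N$, and
\begin{equation}\label{count}
|\cC_N|\le m^n(n+1)!\,(N+1)^n .
\end{equation}
As in a Whitney decomposition, the cells are graded geometrically towards the boundary of $T$. Their diameters do not all tend to zero.

Write the cell \eqref{cell} as $\{x:A^\Delta x\le b^\Delta\}$. Our dual of level $N$ is
\begin{equation}\tag{$D_N$}\label{DN}
\begin{array}{ll}
\max & \ell\\
\text{s.t.} & f(x)-\ell+\sum_{i=1}^{2n}\alpha_i^\Delta(x)(A^\Delta_ix-b^\Delta_i)\in P[x],\quad \Delta\in\cC_N,\\[2pt]
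& \alpha_i^\Delta\in\cA_+(\Delta),\quad i=1,\dots,2n,\quad \Delta\in\cC_N.
\end{array}
\end{equation}
This is a semidefinite program, and its constraints are linear in $(Q,c)$. Each cell contributes one matrix inequality of order $n+1$ and $O(n^2)$ nonnegative variables. The optimal value is $\min_{\Delta\in\cC_N}L(\Delta)\le q^\star$.

The proof of strong duality rests on two lemmas. The first does not involve the size of the data. It starts with the eigenvalue shift that is familiar from the trust region problem; see, for instance, \cite{HK}.

\begin{lemma}\label{ball}
Let $\Sigma\subseteq\R^l$ be an $l$-dimensional simplex, and let $\varphi(\xi,w)$ be a quadratic function on $\R^k\times\R^l$ that is affine in $w$ for each fixed $\xi$. If $\varphi(\xi,w)\ge0$ whenever $\|\xi\|_2^2\le k\theta^2$ and $w\in\Sigma$, then $\varphi\in\cS([-\theta,\theta]^k\times\Sigma)$.
\end{lemma}

\begin{proof}
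Let $\xi^TD_0\xi$ be the part of $\varphi$ that has degree two in $\xi$. Let $\nu\ge0$ be the least number with $D=D_0+\nu I\succeq0$, and put
\[
\psi(\xi,w)=\varphi(\xi,w)-\nu\sum_{i=1}^k(\theta-\xi_i)(\theta+\xi_i)
=\varphi(\xi,w)-\nu\,(k\theta^2-\|\xi\|_2^2).
\]
It suffices to prove the assertion for $\psi$.

We claim that $\psi\ge0$ whenever $\|\xi\|_2^2\le k\theta^2$ and $w\in\Sigma$. This is clear if $\nu=0$. Otherwise $D$ has a nonzero null vector. For fixed $w$, the function $\psi$ is affine on each chord of the ball parallel to this vector, and it agrees with $\varphi$ at both ends of the chord. The claim follows.

Let $w^0,\dots,w^l$ be the vertices of $\Sigma$, with barycentric coordinates $\tau_j(w)$. Let $\xi^j$ minimize $\psi(\cdot,w^j)$ on the cube $[-\theta,\theta]^k$, which lies in the ball. Write $\|\xi\|_D^2=\xi^TD\xi$. Taylor expansion at $\xi^j$ gives
\[
\psi(\xi,w^j)=\|\xi-\xi^j\|_D^2+\alpha_j(\xi).
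\]
The affine function $\alpha_j$ is nonnegative on the cube, by the claim and the first-order optimality condition. As $\psi$ is affine in $w$ and $\sum_j\tau_j=1$, we obtain
\[
\psi=\sum_j\tau_j\,\psi(\xi,w^j)
=\Big\|\xi-\sum_j\tau_j\xi^j\Big\|_D^2+\sum_{i<j}\|\xi^i-\xi^j\|_D^2\,\tau_i\tau_j+\sum_j\tau_j\alpha_j .
\]
This is the required representation.
\end{proof}

The next definition isolates the property of the cells that we use.

\begin{definition}
Let $\delta>0$. A convex cone $K$ in a nonnegative orthant is \emph{$\delta$-graded} if the coordinates can be split into an ordered list of nonempty blocks, and given positive weights $\pi_i$, so that every $x\in K$ satisfies
\[
\begin{array}{ll}
x_i/\pi_i\le(1+\theta)\,x_j/\pi_j & \text{if $i$ and $j$ lie in the same block},\\[2pt]
x_j\le\delta x_i & \text{if the block of $i$ precedes that of $j$}.
\end{array}
\]
\end{definition}

The weights are arbitrary, and $\theta=1/(2d)$ stays fixed. The projection of a $\delta$-graded cone onto a subset of the coordinates is again $\delta$-graded.

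For the quantitative statements we recall two standard facts.
\begin{itemize}
\item[(H1)] If a system of linear equations and weak inequalities in at most $2d$ unknowns is solvable, and each row has height at most $h$, then it has a solution of height $O(dh)$.
\item[(H2)] If a quadratic function of height at most $h$, in at most $d$ variables, attains its minimum subject to such a system, then the minimum value and some minimizer have height $O(dh)$.
\end{itemize}
The first is Cramer's rule applied to a minimal face; see \cite[Chapter 10]{Sch}. The second goes back to Vavasis \cite{Vav}. To see it, take a maximal independent set of constraints active at a minimizer, and scale them to have integer coefficients. Consider the feasible points at which these constraints are active and the gradient lies in the span of their normals. They are described by a system covered by (H1), and the function is constant on them.

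The second lemma is the core of the paper. Its Case 2 uses a Schur complement reduction of the kind found in copositivity tests, for example in \cite{Bom}.

\begin{lemma}\label{graded}
Let $M$ be a copositive matrix of order $d$. There is $\delta>0$ such that $x^TMx\in\cS(K)$ for every $\delta$-graded cone $K\subseteq\R^d_+$. If $M$ has height at most $h$, one can take $\delta=2^{-O(d^2h)}$.
\end{lemma}

\begin{proof}
Consider the principal submatrices of the Schur complements $M/M_{EE}$, where $M_{EE}$ is nonsingular and $E=\emptyset$ is allowed. Let $\mathcal F$ be the finite family of those that are copositive. By the quotient formula \cite{CH}, a copositive principal submatrix of a Schur complement of a member of $\mathcal F$ is again in $\mathcal F$.

For each $B\in\mathcal F$ and each nonempty set $I$ of its indices, we impose one smallness condition on $\delta$, namely \eqref{c1} or \eqref{c2} below. These finitely many conditions do not involve the cone or its weights. Fix $\delta>0$ satisfying all of them. We prove, by induction on the order of $B\in\mathcal F$, that $x^TBx\in\cS(K)$ for every $\delta$-graded cone $K$ of the corresponding orthant. Order zero is trivial.

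Let $I$ be the first block of $K$, and let $J$ be the set of remaining indices. Write $x=(u,w)$ accordingly, and put
\[
p(u,w)=x^TBx=u^TB_{II}u+2w^TB_{JI}u+w^TB_{JJ}w,\qquad
\eta=\min\{u^TB_{II}u:\ u\ge e\}.
\]
The minimum is attained, because a quadratic function that is bounded below on a nonempty polyhedron attains its infimum there \cite{FW}. Copositivity gives $\eta\ge0$.

\medskip\noindent
\emph{Case 1: $\eta>0$.} With $\gamma=\max_{i,j}|B_{ij}|$, we require
\begin{equation}\label{c1}
24\,\gamma\, d^2\delta^2\le\eta .
\end{equation}
Let $i_0\in I$ have the least weight in $I$, and scale the weights so that $\pi_{i_0}=1$. Use the linear coordinates $t=u_{i_0}$, $\xi_i=u_i/\pi_i-t$ for $i\in I\setminus\{i_0\}$, and $w$. Put $k=|I|-1$ and $s=d\delta$. On $K$ we have $t\ge0$, $|\xi_i|\le\theta t$, $w\ge0$ and $e^Tw\le st$. So $K$ lies in the cone over
\[
\Omega=[-\theta,\theta]^k\times\Sigma,\qquad \Sigma=\{w\ge0:\ e^Tw\le s\}.
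\]
By homogenization, it is enough to set $t=1$ and show that $p\in\cS(\Omega)$.

Let $\|\xi\|_2^2\le k\theta^2$ and $w\in\Sigma$. Then $|\xi_i|\le\frac12$, so $u\ge\frac12e$ and $p(u,0)\ge\eta/4$. Also $|w^TB_{JJ}w|\le\gamma s^2$. The inequality $p(u,2w)\ge0$ therefore gives
\[
2w^TB_{JI}u\ge-\tfrac12p(u,0)-2\gamma s^2 .
\]
Hence the function $\varphi=p(u,0)+2w^TB_{JI}u-\gamma s^2$ satisfies
\[
\varphi\ge\tfrac12p(u,0)-3\gamma s^2\ge\eta/8-3\gamma s^2\ge0
\]
at these points. It is affine in $w$, so $\varphi\in\cS(\Omega)$ by Lemma \ref{ball}. Finally,
\[
p-\varphi=\gamma\,(s-e^Tw)(s+e^Tw)+\sum_{j,l\in J}(B_{jl}+\gamma)\,w_jw_l\in\cS(\Omega).
\]

\medskip\noindent
\emph{Case 2: $\eta=0$.} There is $z\ge e$ with $z^TB_{II}z=0$. This point minimizes $u^TB_{II}u$ in the interior of the orthant. So $B_{II}\succeq0$ and $B_{II}z=0$.

Let $j\in J$. If $u\ge0$ and $B_{II}u=0$, then
$0\le p(u,\epsilon e_j)=2\epsilon B_{jI}u+\epsilon^2B_{jj}$ for all $\epsilon>0$, and thus $B_{jI}u\ge0$. By Farkas' lemma, there are vectors $y^j$ and $\mu^j$ with
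\begin{equation}\label{far}
B_{Ij}=B_{II}y^j+\mu^j,\qquad \mu^j\ge0 .
\end{equation}
Let $J_0$ consist of those $j$ for which $B_{Ij}$ lies in the range of $B_{II}$, and put $J_1=J\setminus J_0$. For $j\in J_0$ we choose $\mu^j=0$. For $j\in J_1$, necessarily $\mu^j\ne0$. Let $Y$ have the columns $y^j$, and put $W=B_{JJ}-Y^TB_{II}Y$. Expanding the square gives
\begin{equation}\label{dec}
p(u,w)=(u+Yw)^TB_{II}(u+Yw)+\sum_{j\in J_1}w_j\,\alpha_j(u,w)+w_{J_0}^TW_{J_0J_0}w_{J_0},
\end{equation}
where
\[
\alpha_j(u,w)=2(\mu^j)^Tu+\sum_{l\in J_1}W_{jl}w_l+2\sum_{l\in J_0}W_{jl}w_l .
\]
The first term in \eqref{dec} is positive semidefinite. For the second, we require
\begin{equation}\label{c2}
d\,\delta\max_{l\in J}|W_{jl}|\le e^T\mu^j,\qquad j\in J_1 .
\end{equation}
On $K$ we have $0\le w_l\le\delta\min_iu_i$ for all $l\in J$. So \eqref{c2} makes every $\alpha_j$ nonnegative on $K$.

It remains to treat $B'=W_{J_0J_0}$. Let $w\ge0$ be supported on $J_0$. For large $t$, the vector $u=tz-Yw$ is nonnegative, and \eqref{dec} gives $w_{J_0}^TB'w_{J_0}=p(u,w)\ge0$. Thus $B'$ is copositive.

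Next, let $E\subseteq I$ index a nonsingular principal submatrix of $B_{II}$ of order $\operatorname{rank}B_{II}$. For $j\in J_0$, the vector $B_{II}y^j=B_{Ij}$ is a combination of the columns of $B_{II}$ indexed by $E$. It follows that
\[
B'=B_{J_0J_0}-B_{J_0E}B_{EE}^{-1}B_{EJ_0}.
\]
So $B'\in\mathcal F$, and its order is smaller than that of $B$. The projection of $K$ onto the coordinates $J_0$ is $\delta$-graded. By induction, the last term of \eqref{dec} belongs to $\cS(K)$. This finishes the induction.

\medskip\noindent
\emph{The size of $\delta$.} Suppose that $M$ has height at most $h$. The entries of $M/M_{EE}$ are minors of $M$ divided by $\det M_{EE}$. Hence every $B\in\mathcal F$ has height $O(dh)$, however many reductions lead to it. In Case 1, (H2) gives $\eta\ge2^{-O(d^2h)}$. In Case 2, (H1) allows us to choose each pair $(y^j,\mu^j)$ in \eqref{far} of height $O(d^2h)$. Then $|W_{jl}|\le2^{O(d^2h)}$, and $e^T\mu^j\ge2^{-O(d^2h)}$ for $j\in J_1$. So \eqref{c1} and \eqref{c2} hold with $\delta=2^{-O(d^2h)}$.
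\end{proof}

We can now prove strong duality.

\begin{theorem}\label{main}
For every real $Q$ and $c$ there is $N_0$ such that, for all $N\ge N_0$, problem \eqref{DN} has optimal value $q^\star$ and attains it.

If the entries of $A$, $b$, $Q$ and $c$ are integers in $[-H,H]$, one can take
\[
N_0=\lceil\kappa\, n^6\log(2nH)\rceil ,
\]
where $\kappa$ is an absolute constant. This level serves all such objectives simultaneously, and it has at most $\big(O(mn^7\log(2nH))\big)^n$ cells.
\end{theorem}

\begin{proof}
Let $T\in\mathcal T$ have the vertices $v_i$ and barycentric coordinates $\lambda_i$. Since $\sum_i\lambda_i=1$,
\[
f(x)-q^\star=\lambda(x)^TM^{(T)}\lambda(x),\qquad M^{(T)}_{ij}=v_i^TQv_j+c^T(v_i+v_j)-q^\star .
\]
The matrix $M^{(T)}$ is copositive, because $f\ge q^\star$ on $T$. Let $\delta>0$ satisfy Lemma \ref{graded} for all these matrices, and let $\rho^N\le\delta$.

Consider a cell \eqref{cell} of level $N$ and the cone $K=\{t\lambda(x):t\ge0,\ x\in\Delta\}$. Cut the list $1,\dots,d$ into blocks after each index $i$ with $l_i=0$. Define the weights by $\pi_1=1$ and $\pi_{i+1}=r_i\pi_i$. If $i$ and $i+1$ lie in one block, then $l_i=\rho r_i$, so on $K$
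\[
\rho\,\lambda_i/\pi_i\le\lambda_{i+1}/\pi_{i+1}\le\lambda_i/\pi_i .
\]
As $\rho^{-n}\le1+\theta$, the condition within blocks holds. At each cut we have $r_i=\rho^N\le\delta$, and all $r_i$ are at most $1$. So the condition between blocks holds too, and $K$ is $\delta$-graded.

Lemma \ref{graded} now gives $f-q^\star\in\cS(\Delta)$ for every $\Delta\in\cC_N$. Thus $\ell=q^\star$ is feasible for \eqref{DN}. It is optimal because the cells cover $X$.

For integer data, put $h_0=\log_2(2dH)$. Each vertex of $X$ has height $O(nh_0)$ by Cramer's rule, and so does $q^\star$ by (H2). Taking a common denominator shows that $M^{(T)}$ has height $O(n^2h_0)$. Hence $\log(1/\delta)=O(n^4h_0)$. The inequality $\rho^N\le\delta$ holds as soon as $N\ge8d^2\ln(1/\delta)$. This gives $N_0$, and \eqref{count} gives the number of cells.
\end{proof}

The endpoints in \eqref{int} have $O(N\log d)$ bits. So, for fixed $n$, the whole exact dual has polynomial encoding length. Since the cells do not depend on $f$, the theorem also applies when the coefficients of $f$ are decision variables.

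\begin{corollary}\label{cop}
Let $\mathcal K_N=\bigcap_{\Delta\in\cC_N}\cS(\Delta)$. These cones are semidefinite representable and increase with $N$. Their union is the cone $\mathcal K$ of all quadratic functions that are nonnegative on $X$. Consequently, if a linear optimization problem over $\mathcal K$ has an optimal solution, then replacing $\mathcal K$ with $\mathcal K_N$ leaves its optimal value unchanged for all large $N$.
\end{corollary}

\begin{proof}
Monotonicity holds because $\cC_{N+1}$ refines $\cC_N$, and $\mathcal K_N\subseteq\mathcal K$ because the cells cover $X$. A function $g\in\mathcal K$ is the sum of $g-\min_Xg$ and a nonnegative constant. So it lies in some $\mathcal K_N$ by Theorem \ref{main}. Applying this to an optimal solution proves the last assertion.
\end{proof}

When $X$ is a simplex, $\mathcal K$ is the copositive cone of order $d$. Thus the cones $\mathcal K_N$ cover its whole boundary in every order, which Parrilo's cones fail to do for $d\ge6$ \cite{LV}.

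\section{Comparison with other bounds and subdivisions}

We now compare \eqref{DN} with the undivided bound $L(X)$ and with other ways of subdividing. Let $\Gamma$ and $Z_0$ be the circulant matrices of order five with first rows
\[
(1,-1,1,1,-1)\qquad\text{and}\qquad(11,7,1,1,7).
\]
The first is the Horn matrix. It is copositive \cite{HN}, and its quadratic form vanishes at $e_1+e_2$. The second has eigenvalues $27$ and $7\pm3\sqrt5$, so it is positive definite. Its entries are positive with sum $135$, and $\Gamma\bullet Z_0=-5$. Diagonal scalings of $\Gamma$ were used against Parrilo's cones in \cite{DDGH}, and we use them against subdivisions.

\begin{lemma}\label{horn}
Let $y:\R^n\to\R^5$ be affine, and let $f=y^T\Gamma y$, with its constant term retained. Suppose that a polytope $\Delta$ contains points $x^1,\dots,x^5$ such that
\[
y_i(x^i)>0,\qquad 0\le y_j(x^i)\le2^{-8}\,y_i(x^i)\quad(j\ne i).
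\]
Then $L(\Delta)<0$.
\end{lemma}

\begin{proof}
Put $s_i=1/y_i(x^i)$, and let $U$ have the columns $s_iy(x^i)$. Suppose that $f-\ell\in\cS(\Delta)$. Homogenize the representation and evaluate it at $\sum_i\nu_is_i(1,x^i)$, for $\nu\in\R^5$. This shows that $U^T\Gamma U-\ell ss^T$ is the sum of a positive semidefinite matrix and a nonnegative matrix. Hence
\[
\ell\, s^TZ_0s\le(U^T\Gamma U)\bullet Z_0 .
\]
The matrix $U$ has unit diagonal, and its other entries lie in $[0,2^{-8}]$. So each entry of $U^T\Gamma U-\Gamma$ has absolute value at most $8\cdot2^{-8}+16\cdot2^{-16}<1/30$. Therefore $(U^T\Gamma U)\bullet Z_0<-5+135/30=-\frac12$, and $L(\Delta)\le-1/(2s^TZ_0s)$.
\end{proof}

The next theorem determines when a subdivision is unnecessary. Sufficiency is a consequence of Diananda's theorem \cite{Dia}, as in \cite{AB}. That theorem says that every copositive matrix of order at most four is the sum of a positive semidefinite matrix and a nonnegative matrix.

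\begin{theorem}\label{four}
The equality $L(X)=q^\star$ holds for all $Q$ and $c$ if and only if $X$ has at most four facets.
\end{theorem}

\begin{proof}
Let $K=\{x\in\R^d:g_i(x)\ge0\}$ be a pointed polyhedral cone with nonempty interior, where the $g_i$ are nonzero linear forms. Call $K$ \emph{exact} if $\cS(K)$ contains every quadratic form that is nonnegative on $K$.

The cone $\cS(K)$ is generated by the squares of unit linear forms and the products $g_ig_j$. It is closed, because integration over a ball in $K$ is positive on this compact set of generators. Hence $L(X)=q^\star$ holds for all objectives if and only if the cone over $X$ is exact. By duality, $K$ is exact if and only if every $Z\succeq0$ with $g_i^TZg_j\ge0$ for all $i,j$ is a sum of matrices $xx^T$ with $x\in K$. This has the following consequence.

\smallskip
$(*)$ \emph{If $K'$ is exact, $\Phi$ is an injective linear map, and $K=\Phi^{-1}(K')$ has nonempty interior, then $K$ is exact.}
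\smallskip

\noindent
Indeed, $\Phi Z\Phi^T$ satisfies the conditions for $K'$, and the vectors in its decomposition lie in the range of $\Phi$. Diananda's theorem and $(*)$ show that cones with at most four facets are exact. We prove by induction on $d\ge3$ that all other cones are not.

Let $d=3$, and let $v_1,\dots,v_k$, $k\ge5$, generate the extreme rays in cyclic order. For $i=1,2,3$, let $g_i$ define the facet through $v_i$ and $v_{i+1}$. Let $g$ vanish at $v_1,v_4$ and be positive at $v_2,v_3$. Then $g$ is negative at $v_5,\dots,v_k$. Evaluating a linear relation among these four forms at $v_1,v_2,v_3$ shows that, after positive scaling, $g_1+g_3=g_2+g$. Denote this form by $2a$. Let $t>0$ be the largest number for which
\[
p=g_1g_3+t\,g_2g=(1+t)a^2-(g_1-a)^2-t(g_2-a)^2
\]
is nonnegative at $v_5,\dots,v_k$. Then $p$ vanishes at $v_1,\dots,v_4$ and at one more $v_i$. The set $\{p\ge0,\ a\ge0\}$ is a convex cone containing all $v_i$, so $p\ge0$ on $K$.

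If $p\in\cS(K)$, each term of its representation vanishes on five extreme rays. The positive semidefinite term is then zero. So are the other terms, since a product of two facet forms vanishes on at most four extreme rays. This contradicts $p(v_2+v_3)>0$.

Let $d\ge4$. Then $K$ has a facet, or a quotient by an extreme ray, that itself has at least four facets. This is clear for $d\ge5$. For $d=4$ it holds because a three-dimensional polytope that is both simple and simplicial is a tetrahedron. Call this cone $K'$. We claim that $K'\times\R_+$ is not exact. There are three possibilities.
\begin{itemize}
\item If $K'$ has at least five facets, use the induction hypothesis and $(*)$ with $\Phi(x)=(x,0)$.
\item If $K'$ is the cone over a quadrilateral, use $(*)$ with $\Phi(x)=(x,g(x))$, where $g\ge0$ cuts off one corner and leaves a pentagon.
\item If $K'\cong\R^4_+$, use $\Gamma\bullet Z_0<0$.
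\end{itemize}

Let $F$ be the chosen facet or ray. Write $x=(u,w)$, with $u$ in the span of $F$ and $w$ in a complement. For $t>0$, the cone $K_t=\{(u,w):(u,tw)\in K\}$ is isomorphic to $K$. It is defined by the forms $g_i(u,tw)$ for which $g_i|_F\ne0$, and the forms $g_i(0,w)$ for the other $i$. As $t\to0$, these tend to nonzero forms $\bar g_i$ that define a cone $K_0\cong K'\times\R_+$.

Since $K_0$ is not exact, there are a form $p(x)=x^TBx$ that is nonnegative on $K_0$ and a matrix $Z\succeq0$ with $\bar g_i^TZ\bar g_j\ge0$ and $B\bullet Z<0$. Add a small multiple of the identity to $B$. Add to $Z$ a small multiple of $\bar x\bar x^T$, where $\bar x$ is interior to $K_0$. Then $p>0$ on $K_0\setminus\{0\}$ and all $\bar g_i^TZ\bar g_j$ are positive. By compactness of the unit sphere, these strict inequalities persist for $K_t$ when $t$ is small. So $K_t$ is not exact, and neither is $K$.
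\end{proof}

The convergence proof in \cite{Zam} relies on cells whose diameters tend to zero. This does not suffice to close the gap.

\begin{example}\label{box}
Let $X=[0,1]^5$ and $f(x)=x^T\Gamma x$, so that $q^\star=0$. Every finite subdivision into boxes has a cell that contains $\epsilon e_1,\dots,\epsilon e_5$ for some $\epsilon>0$. The same is true of every finite subdivision by hyperplanes that avoid the origin. By Lemma \ref{horn}, the bound on this cell is negative, however small the cell is.
\end{example}

We conclude the section with a lower bound on the number of cells. It holds for arbitrary polytopes, with any number of facets. The counting step is in the spirit of the Sauer--Shelah lemma.

\begin{theorem}\label{lower}
Let $n\ge4$, $H\ge4$ and $X=\{x\ge0:e^Tx\le1\}$. Suppose that the polytopes $\Delta_1,\dots,\Delta_r$ cover $X$, and that $\min_kL(\Delta_k)=q^\star$ for all $Q$ and $c$ with integer entries in $[-H,H]$. Then
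\[
r\ \ge\ \binom{n+1}{4}^{-1}\Big(\frac{\log_2H-2}{16}\Big)^{n-3}.
\]
\end{theorem}

\begin{proof}
Let $R=\lfloor(\log_2H-2)/16\rfloor$, and let $\lambda(x)=(x,1-e^Tx)$. For $a\in\{0,\dots,R\}^d$, let $x^a\in X$ be the point with $\lambda(x^a)$ proportional to $(2^{8a_1},\dots,2^{8a_d})$. Fix $k$ and put $G=\{a:x^a\in\Delta_k\}$.

Say that a set $I$ of indices \emph{controls} $a\in G$ if every $a'\in G$ with $a'_I\le a_I$ satisfies $a'\le a$. The full index set controls $a$, and supersets of controlling sets are controlling. Let $I$ be a minimal controlling set of $a$. For each $i\in I$, minimality provides $a^i\in G$ with
\[
a^i_j\le a_j\quad(j\in I\setminus\{i\}),\qquad a^i_i\ge a_i+1 .
\]
Suppose that $I$ has at least five elements, and label five of them $1,\dots,5$. Put $y_j=2^{8(R-a_j)}\lambda_j$ for these indices, and let $f=y^T\Gamma y$. Then $\min_Xf=0$. The entries of the corresponding $Q$ and $c$ are integers of absolute value at most $4\cdot2^{16R}\le H$. The points $x^{a^1},\dots,x^{a^5}$ satisfy the hypothesis of Lemma \ref{horn}, so $L(\Delta_k)<0$. Dropping the constant term of $f$ shifts the bound and the minimum equally, and we have a contradiction.

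Hence every $a\in G$ is controlled by a set $I$ of four indices. If $I$ controls both $a$ and $a'$, and $a_I=a'_I$, then $a=a'$. It follows that $|G|\le\binom d4(R+1)^4$. The $r$ sets $G$ cover $\{0,\dots,R\}^d$, so $r\ge(R+1)^{d-4}/\binom d4$.
\end{proof}

For a simplex of fixed dimension $n\ge4$, the least number of cells that gives strong duality therefore lies between $\Omega((\log H)^{n-3})$ and $O((\log H)^n)$. We do not determine the exact exponent.

\section{A finite algorithm for non-convex quadratic optimization}

Problem \eqref{DN} need not be formed in full, since a cell can be discarded once its bound reaches the best known value. For the upper bounds we use one more notion.

\begin{definition}
For a cell \eqref{cell}, let $k$ be the first index with $l_k=0$, and let $k=d$ if there is none. The \emph{leading face} of the cell is $F(\Delta)=\operatorname{conv}\{v_1,\dots,v_k\}$.
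\end{definition}

Each node requires one semidefinite program and at most one convex quadratic program. We assume that both are solved exactly.

\medskip\noindent
\textbf{Algorithm 1.} Set $N=0$, $\Pi=\cC_0$ and $\bar q=\infty$.
\begin{enumerate}
\item For each $\Delta\in\Pi$, compute $L(\Delta)$. If $f$ is convex on $F(\Delta)$, minimize it there, and update $\bar q$ and the incumbent point when the value is smaller than $\bar q$.
\item Remove from $\Pi$ all cells with $L(\Delta)\ge\bar q$. If $\Pi$ is empty, stop.
\item Set $N\leftarrow\max\{1,2N\}$. Replace each cell of $\Pi$ with the cells of level $N$ that it contains, and return to Step 1.
\end{enumerate}

\begin{theorem}\label{alg}
For every real $Q$ and $c$, Algorithm 1 stops after finitely many rounds with $\bar q=q^\star$ and an optimal solution of \eqref{QP}. For integer data in $[-H,H]$, it processes at most $\big(O(mn^7\log(2nH))\big)^n$ nodes.
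\end{theorem}

\begin{proof}
The value $\bar q$ never increases, and $\bar q\ge q^\star$ throughout. The removed cells and the cells in $\Pi$ cover $X$, and $f\ge\bar q$ on every removed cell. So $\bar q=q^\star$ if the algorithm stops.

Let $z$ be a minimizer, and let $T\in\mathcal T$ contain it. Order the vertices of $T$ so that $\lambda_1(z)\ge\dots\ge\lambda_k(z)>0$ and the remaining coordinates vanish. Consider a round with
\[
N\ge\max\{1,N_0\},\qquad \rho^N\le\lambda_k(z),
\]
where $N_0$ is given by Theorem \ref{main}. For $i<k$, the ratio $\lambda_{i+1}(z)/\lambda_i(z)$ lies in $[\rho^N,1]$. So $z$ belongs to a cell $\Delta\in\cC_N$ with $l_i>0$ for $i<k$ and $l_i=0$ for $i\ge k$.

The leading face of $\Delta$ has $z$ in its relative interior. Hence $f$ is convex on this face, with minimum $q^\star$. If $\Delta\in\Pi$, Step 1 gives $\bar q=q^\star$. Otherwise $\Delta$ lies in a cell that was removed earlier, and then $\bar q\le f(z)=q^\star$ already. Every cell of level $N$ has $L\ge q^\star$ by Theorem \ref{main}, so Step 2 empties $\Pi$.

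For integer data, apply (H2) to the minimization of $\lambda^TM^{(T)}\lambda$ over the standard simplex. This lets us choose $z$ with $\log(1/\lambda_k(z))=O(n^3\log(2nH))$. So the algorithm stops at a level $N=O(n^6\log(2nH))$. Summing \eqref{count} over the levels $0,1,2,4,\dots,N$ gives the node bound.
\end{proof}

Compared with the convergence theorem of \cite{Zam}, Theorem \ref{alg} needs neither concavity nor a positive tolerance, and it bounds the size of the tree. It does not improve the worst-case time for solving one instance, since enumerating the faces of $X$ is cheaper than this bound. Its content is that spatial branching with affine multipliers closes the gap exactly, which by Example \ref{box} rectangular branching cannot always do. We have not tested the algorithm numerically.

\end{document}
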